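# Error-Correcting List Experiments: Using Direct Questions to Remove Miscounting Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A list experiment measures a sensitive behavior by asking how many statements on a list are true, and respondents often miscount. Existing corrections specify the form of the error. We allow each respondent an unknown error distribution, related to the behavior in any way. We assume that it depends on the list only through the true count and that errors are at most $b$. It then suffices to add $2b$ "anchor" statements whose truth is known from innocuous direct questions. With randomized wording, one list per respondent gives an exactly unbiased estimate of prevalence and exact confidence intervals. The number $2b$ is sharp: with fewer anchors and logically unrelated control items, no survey with a bounded number of lists per respondent identifies prevalence. For fixed $b$, we determine the minimax error of one-list surveys up to constants, for every sample size and all numbers of control items and anchors. Finally, we drop the bound on the errors and show that a placebo version of the design identifies an upper bound on the remaining bias.

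## 1 Introduction

In a list experiment (Miller 1984), a sensitive statement is placed among innocuous ones, and subjects report only the number that are true. The usual analysis assumes that this number is right (Imai 2011). There is considerable evidence that it often is not, even when subjects have nothing to hide (Tsuchiya and Hirai 2010; Kiewiet de Jonge and Nickerson 2014; Kramon and Weghorst 2019; Kuhn and Vivyan 2022).

Aronow, Coppock, Crawford, and Green (2015) showed that a direct question can expose the problem. The sensitive statement is known to be true for subjects who admit to the behavior, so adding it should raise their average count by one. Of the twenty estimates of this increase in the arXiv version of their paper, sixteen are below one and six are significantly so. Five of the six concern topics that the authors regard as not sensitive. Their placebo test thus points to miscounting, but it supplies no valid estimate when it rejects. Dividing by the estimated increase is not a general remedy, because those who withhold may count differently from those who confess.

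We show that statements of known truth can correct miscounting as well as detect it. Consider a list with the sensitive statement, two ordinary control items, and two *anchors* that the subject has already answered directly. Word each control item affirmatively or in reverse according to a coin toss. Use another coin to word the anchors so that both are true or both are false. The number of true innocuous statements then equals $0,1,2,3,4$ with probabilities $\frac18,\frac14,\frac14,\frac14,\frac18$, for every subject.

Suppose that a subject may be off by one, and let $h(t)$ be the chance that she reports three or more when the true count is $t$. We know that $h(t)=0$ for $t\le1$ and $h(t)=1$ for $t\ge4$. We know nothing about $h(2)$ or $h(3)$. Nevertheless, switching the sensitive statement from false to true raises her chance of reporting three or more by

$$\tfrac14\{h(2)-h(1)\}+\tfrac14\{h(3)-h(2)\}+\tfrac14\{h(4)-h(3)\}=\tfrac14 .$$

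Her errors cancel, whatever they are.

Our results concern subjects whose reports depend on the list only through the true count, in an unknown and subject-specific way. Theorem 1 shows that $2b$ anchors are necessary and sufficient to correct errors of size at most $b$, for any number $J$ of logically unrelated control items. Necessity holds even for adaptive surveys that give each subject any fixed number of lists. Theorem 2 gives the minimax error of one-list surveys for every sample size $n$ and every number of anchors, up to constants depending on $b$. In particular, $\max(2b,\sqrt J)$ anchors achieve the order $\sqrt{J/n}$ that is optimal under perfect counting. Theorem 3 allows errors of any size and shows that the shortfall in a placebo test bounds the bias of the estimate.

Earlier work on miscounting treats particular kinds of error. Ahlquist (2018), Blair, Chou, and Imai (2019), and An and Liu (2020) study models in which some subjects report the maximum or answer uniformly at random. Riambau and Ostwald (2021) add a false statement to the control list to remove the effect of list length, and Agerberg and Tannenberg (2021) compare control lists of this kind. Atsusaka and Stevenson (2023) use a question of known prevalence to correct the crosswise model for random answering. To our knowledge, no earlier list design gives point identification under arbitrary bounded errors that vary across subjects and are related to the behavior.

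Several of our ingredients are borrowed. Chaudhuri and Christofides (2007) use reversed statements in lists, and Petróczi et al. (2011) use control counts with a known binomial distribution. Averaging out an unknown threshold with a flat distribution is the idea behind dithering (Schuchman 1964) and the special regressor (Lewbel 2000). Eckles et al. (2025) balance latent variables by weighting a known noise distribution. The nonnegative polynomial in our lower bound is classical in the discrete moment problem (Prékopa 1990).

## 2 Setting and Identification

Subjects $i=1,\dots,n$ are drawn independently from a population. Let $X_i\in\{0,1\}$ indicate the sensitive behavior, with prevalence $\mu=\Pr[X_i=1]$. Let $Y_i\in\{0,1\}$ be the answer to a direct question about it, asked before any list. As in Aronow et al. (2015), subjects may withhold but do not confess falsely.

**Assumption 1 (Monotonicity).** $Y_i\le X_i$.

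This assumption is needed only when we use $Y_i$. If the direct question is not asked, set $Y_i=0$.

A list has $N=J+L+1$ statements. One is sensitive. Another $J\ge1$ are *hidden* control items, which are never asked directly. The remaining $L\ge0$ are anchors, whose truth the researcher knows. Each statement has an affirmative and a reversed wording, exactly one of which is true for a given subject. Let $T_i$ be the number of true statements on the list and $V_i\in\{0,\dots,N\}$ the number reported.

**Assumption 2 (Neutrality).** Each subject has a stochastic matrix $K_i$ indexed by $\{0,\dots,N\}$. Given the subject and the list, $V_i$ has distribution $K_i(T_i,\cdot)$.

**Assumption 3 (Bounded Miscounting).** For a known integer $b\ge0$, $K_i(t,v)=0$ whenever $|v-t|>b$.

We place no restriction on the joint distribution of $K_i$, $X_i$, and the innocuous attributes. The matrix need not be monotone or symmetric, and errors may occur with probability one. Accurate counting is the case $b=0$. Neutrality does exclude errors that single out the sensitive statement or a particular wording.

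Our designs randomize in three ways, independently of one another and of the subject.

1. Each hidden item is worded by a fair coin. For every subject, the number $H_i$ of true hidden statements is therefore Binomial$(J,\frac12)$.
2. We draw $U_i\in\{0,\dots,L\}$ and word the anchors so that exactly $U_i$ are true.
3. A fair coin $Z_i$ makes the sensitive statement affirmative ($Z_i=1$) or reversed ($Z_i=0$).

Thus $T_i=H_i+U_i+S_i$, where $S_i=Z_iX_i+(1-Z_i)(1-X_i)$.

Write $B_m$ for the Binomial$(m,\frac12)$ mass function, extended by zero to all integers. Given real weights $d_0,\dots,d_L$ and a cutoff $c$, define

$$\pi(w)=\sum_{u=0}^L d_uB_J(w-u),\qquad h_i(t)=\sum_{v>c}K_i(t,v),\qquad \beta_i=\sum_{w=0}^{N-1}\pi(w)\{h_i(w+1)-h_i(w)\}.$$

The weights may be negative. We write $\Pr_i$ for probability conditional on the subject.

**Lemma 1.** *Under Assumption 2,*

$$\sum_u d_u\big\{\Pr\nolimits_i[V_i>c\mid U_i=u,Z_i=1]-\Pr\nolimits_i[V_i>c\mid U_i=u,Z_i=0]\big\}=(2X_i-1)\beta_i .$$

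*If Assumption 3 also holds and $\pi(w)=1$ for $c-b\le w\le c+b$, then $\beta_i=1$ for every subject.*

*Proof.* The $u$th difference is $(2X_i-1)\sum_wB_J(w-u)\{h_i(w+1)-h_i(w)\}$, which gives the identity. Since $\pi$ vanishes outside $\{0,\dots,N-1\}$, the interval $[c-b,c+b]$ lies in that range. Assumption 3 gives $h_i(t)=0$ for $t\le c-b$ and $h_i(t)=1$ for $t\ge c+b+1$. The sum defining $\beta_i$ therefore telescopes to one. ∎

To construct such weights, let $(x)_k=x(x-1)\cdots(x-k+1)$. For $m=J+r$ and $0\le k\le r$, cancelling factorials gives, for all integers $y$,

$$B_J(y-k)=B_m(y)\,p_k(y),\qquad p_k(y)=\frac{2^r(y)_k(m-y)_{r-k}}{(m)_r}.\tag{1}$$

The polynomial $p_k$ vanishes at $0,\dots,k-1$ and not at $k$. Hence $p_0,\dots,p_r$ form a basis of the polynomials of degree at most $r$. Summing (1) over $y$ shows that $\mathrm E\,p_k(\xi)=1$ when $\xi\sim B_m$.

Fix integers $j\ge0$ and $s\ge1$. Choose $r\in\{2j,2j+1\}$ so that $m=J+r$ is even, and suppose that $2js\le\min(L,m)$. *Design $(j,s)$* has cutoff $c=\lfloor J/2\rfloor+js$. For $l=0,\dots,2j$, it sets

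$$y_l=\frac m2+(j-l)s,\qquad \omega_l=\mathrm E\prod_{k\ne l}\frac{\xi-y_k}{y_l-y_k},\qquad d_{ls}=\frac{\omega_l}{B_m(y_l)},\tag{2}$$

where $\xi\sim B_m$. All other weights are zero.

**Lemma 2.** *In design $(j,s)$, $\pi$ is symmetric about $J/2+js$, and $\pi(w)=1$ for $c-j\le w\le c-j+r$.*

*Proof.* The nodes $y_l$ and the weights $\omega_l$ are symmetric about the middle node, which gives the first claim. By Lagrange interpolation, $\sum_l\omega_lf(y_l)=\mathrm Ef(\xi)$ for polynomials $f$ of degree at most $2j$. By symmetry this also holds in degree $2j+1$. For $0\le k\le r$, (1) now gives

$$\pi(m/2+js-k)=\sum_l\frac{\omega_lB_J(y_l-k)}{B_m(y_l)}=\sum_l\omega_lp_k(y_l)=1 .$$

Finally, $m/2+js=c-j+r$. ∎

For the converse we allow much more general surveys. Call a survey *admissible* if it consists of direct questions and lists of length $N$, subject to one requirement. A list that includes the sensitive statement includes it once, along with $J$ hidden items that are designated when the list is composed and appear nowhere else in that subject's interview. Questions and wordings may be randomized and may depend on all earlier answers. Lists without the sensitive statement are otherwise unrestricted, so the researcher may use them to study how a subject counts.

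If a subject receives several lists, we take the reports to be conditionally independent with the same $K_i$. Innocuous items are logically unrelated, meaning that any joint distribution of them is possible.

**Theorem 1.** *Let $J\ge1$, and consider populations satisfying Assumptions 1–3.*

*(a) If $L\ge2b$, one list per subject identifies prevalence. With the weights and cutoff of design $(b,1)$,*

$$\mu=\frac12+\frac12\sum_{u=0}^{2b}d_u\big\{\Pr[V_i>c\mid U_i=u,Z_i=1]-\Pr[V_i>c\mid U_i=u,Z_i=0]\big\}.$$

*(b) If $L<2b$, then for every $R$ there are two populations with different prevalences that yield the same distribution of data in every admissible survey with at most $R$ lists per subject.*

Part (a) follows by averaging Lemma 1 over subjects and applying Lemma 2. Part (b) and the remaining theorems are proved in the Appendix. Theorem 1 places no restriction on the size of $b$ relative to $J$, so it also covers errors that grow with the length of the list.

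## 3 Estimation, Inference and Efficiency

Let $D=\sum_u|d_u|$, and draw $U_i=u$ with probability $|d_u|/D$. Define

$$G_i=\frac12+D\,\operatorname{sign}(d_{U_i})\,(2Z_i-1)\Big(\mathbb 1\{V_i>c\}-\frac12\Big),\qquad \hat\mu=\frac1n\sum_{i=1}^n\{Y_i+(1-Y_i)G_i\}.$$

Following Aronow et al. (2015), the estimator accepts confessions and uses the list for everyone else. By Lemma 1,

$$\mathrm E_i\,G_i=\tfrac12+(X_i-\tfrac12)\beta_i.\tag{3}$$

**Proposition 1.** *Suppose Assumptions 1–3 hold and $\pi=1$ on $[c-b,c+b]$. Then every subject has*

$$\Pr\nolimits_i[G_i>\tfrac12]=\frac12+\frac{2X_i-1}{2D}.$$

*Moreover, $\mathrm E\hat\mu=\mu$ and*

$$n\operatorname{Var}[\hat\mu]=\mu(1-\mu)+\Pr[Y_i=0]\,\frac{D^2-1}{4}.\tag{4}$$

*Proof.* The variable $G_i$ takes the values $(1\pm D)/2$, and its conditional mean is $X_i$ by (3). This determines its conditional distribution, whose variance is $(D^2-1)/4$. By Monotonicity, $Y_i+(1-Y_i)G_i$ also has conditional mean $X_i$. The law of total variance gives (4). ∎

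The whole sampling distribution of $\hat\mu$ is thus unaffected by how subjects miscount. The indicator of $G_i>\frac12$ behaves exactly like a correctly executed randomized response (Warner 1965). The number of subjects with $G_i>\frac12$ is binomial with success probability $\frac12+(2\mu-1)/(2D)$, so any exact binomial interval gives an exact interval for $\mu$. Wald intervals based on (4) make use of the confessions as well.

We next ask how well any survey can do. Let $\mathcal R(n,J,L,b)$ be the minimax root mean squared error for $\mu$. The minimum is over all estimators and all admissible surveys with at most one list per subject. The maximum is over all populations satisfying Assumptions 1–3. Put

$$\sigma_0=\sqrt{\frac Jn},\qquad \sigma_j=\sqrt{\frac Jn}\Big(1+\frac J{L^2}\Big)^j\quad(j\ge1),\qquad \eta_j=\begin{cases}J^{-(j+1)},&j<b,\\0,&j=b.\end{cases}$$

**Theorem 2.** *For each $b$ there is a constant $C$ such that, for all $n,J\ge1$ and $L\ge0$,*

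$$\frac\rho C\le\mathcal R(n,J,L,b)\le C\rho,\qquad\text{where}\quad \rho=\min\Big\{1,\ \min_{0\le j\le\min(b,\lfloor L/2\rfloor)}(\eta_j+\sigma_j)\Big\}.$$

*When $\rho<1$, the upper bound is attained by $\hat\mu$ under one of the designs $(j,s)$.*

There are three regimes. If $L<2b$, the error stops decreasing with $n$ at order $J^{-\lfloor L/2\rfloor-1}$, so each pair of anchors lowers the floor by a factor of order $J$. If $2b\le L<\sqrt J$, the floor disappears, but the large-sample variance is inflated by a factor of order $(J/L^2)^{2b}$. If $L\ge\max(2b,\sqrt J)$, the error has the same order as it would if no one miscounted.

## 4 Placebo Tests

Both tests in this section use design $(b,1)$.

### 4.1 A Test Among Those Who Confess

Under Assumptions 1–3, each subject with $Y_i=1$ has $G_i>\frac12$ with probability $\frac12+1/(2D)$. A binomial test of this value is an exact analogue of the first placebo test of Aronow et al. (2015). Like that test, it says nothing about how the other subjects count.

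### 4.2 A Test That Bounds the Bias

Randomly assign $n_1$ subjects to the survey above and $n_0$ to a placebo survey. In the placebo survey, the sensitive statement is replaced on the list by one more anchor. This anchor is worded to be true when $Z_i=1$ and false when $Z_i=0$. Neutrality is understood to cover both surveys, with the same $K_i$. Compute $\hat\mu$ from the first group, and let $\hat\gamma$ be the mean of $(1-Y_i)(1-G_i)$ in the second.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, with no bound on the size of the errors. In design $(b,1)$, every subject has $\beta_i\le1$, and*

$$|\mathrm E\hat\mu-\mu|\le\mathrm E\hat\gamma=\tfrac12\mathrm E[(1-Y_i)(1-\beta_i)].$$

*The right side is zero if Assumption 3 holds. Whether or not it holds, the interval*

$$\hat\mu\pm\Big[\hat\gamma+D\sqrt{\tfrac12\big(n_0^{-1}+n_1^{-1}\big)\log(2/\alpha)}\Big]$$

*covers $\mu$ with probability at least $1-\alpha$.*

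The inequality $\beta_i\le1$ is what makes this test conclusive. With a difference in means, some subjects can respond to a true statement by more than one and others by less. An average response of one is then compatible with bias. Here the departures all have the same sign and cannot offset each other.

The bound cannot be improved in general. Suppose a share $2\gamma$ of the population denies the behavior and answers the list at random, while everyone else counts correctly. Then $\mathrm E\hat\gamma=\gamma$, and the data reveal nothing about that share.

## 5 Numerical Illustration

Errors of one can matter a great deal in a conventional design. Take four hidden items that are independent fair coins, and give the control group a false fifth statement so that both lists have the same length. Suppose no one confesses, 60% of subjects count correctly, and the rest are of two types:

- Type A (10%) reports 0 as 1 and 5 as 4. With probability $\frac13$, it also reports 1 as 2 and 4 as 3. Otherwise it is accurate.
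- Type B (30%) reports the counts $0,1,2,3,4,5$ as $1,2,3,2,3,4$.

Making the fifth statement true changes the distribution of reports by $(0,-3,-3,3,3,0)/16$ for type A and by $(0,-1,-1,1,1,0)/16$ for type B. The data therefore have the same distribution whether the behavior is confined to type A or to type B. Prevalence is 10% in one case and 30% in the other, and the difference in means converges to 7.5% in both.

Table 1 lists designs that correct all errors of one. The third row does not come from (2), but it satisfies the condition of Lemma 1.

**Table 1: Designs for $b=1$**

| $J$ | $L$ | List length | Weights $d$ | Event $V>c$ | $(D^2-1)/4$ |
|---|---|---|---|---|---|
| 2 | 2 | 5 | $(2,\,0,\,2)$ | $V\ge3$ | 3.75 |
| 3 | 2 | 6 | $(3.2,\,-1.6,\,3.2)$ | $V\ge3$ | 15.75 |
| 3 | 3 | 7 | $(1.6,\,0.8,\,0.8,\,1.6)$ | $V\ge4$ | 5.51 |
| 4 | 2 | 7 | $(3.2,\,-1.6,\,3.2)$ | $V\ge4$ | 15.75 |
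| 4 | 4 | 9 | $(2,\,0,\,2,\,0,\,2)$ | $V\ge5$ | 8.75 |

The last column is the noise term in (4). For the combined estimator of Aronow et al. (2015), with accurate counting, equal groups, and independent fair control items, the corresponding term lies between $J$ and $J+\frac14$. The designs with $L=J$ thus roughly double this term.

## 6 Discussion

Under Neutrality, innocuous direct questions can remove bounded miscounting from a list experiment, and the number of questions required is twice the size of the error. The anchors reveal nothing about the hidden items, so the list still has $J$ hidden items as cover.

Several caveats apply. First, Neutrality is a substantive assumption. A subject who consistently answers as though she did not engage in the behavior violates it, and neither placebo test can detect her if she denies the behavior. Second, longer lists may produce larger errors, so $b$ must refer to the list actually fielded. Theorem 3 allows for a choice of $b$ that is too small. Third, the constants in Theorem 2 depend on $b$, and the designs have not been tested in the field.

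Reversed statements may be harder to process than affirmative ones. They can be avoided at the cost of a longer list. Take $L\ge J+2b$ and make $U_i$ uniform, selecting anchors from a pool of statements that the subject has affirmed or denied. When $Z_i=0$, replace the sensitive statement by a false anchor. Let $W_i$ be the subject's fixed hidden count and take $c=J+b$. Under Assumptions 2 and 3,

$$\sum_{u=0}^L\{h_i(W_i+u+X_i)-h_i(W_i+u)\}=X_i\{h_i(W_i+L+1)-h_i(W_i)\}=X_i .$$

Hence $\mu=(L+1)\{\Pr[V_i>c\mid Z_i=1]-\Pr[V_i>c\mid Z_i=0]\}$.

The designs also extend to asymmetric errors. If $V_i-T_i$ lies in $[-b_1,b_2]$ with $b_1+b_2=2b$, the proof of Lemma 1 applies with the same weights and the cutoff $c-b+b_2$. For example, the first design in Table 1 corrects undercounts of up to two when used with the event $V\ge2$.

## References

Agerberg, M., and M. Tannenberg. 2021. "Dealing with Measurement Error in List Experiments: Choosing the Right Control List Design." *Research & Politics* 8(2).

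Ahlquist, J. S. 2018. "List Experiment Design, Non-Strategic Respondent Error, and Item Count Technique Estimators." *Political Analysis* 26: 34–53.

An, Y., and P. Liu. 2020. "Eliciting Information from Sensitive Survey Questions." arXiv:2009.01430.

Aronow, P. M., A. Coppock, F. W. Crawford, and D. P. Green. 2015. "Combining List Experiment and Direct Question Estimates of Sensitive Behavior Prevalence." *Journal of Survey Statistics and Methodology* 3: 43–66. arXiv:1312.1268.

Atsusaka, Y., and R. T. Stevenson. 2023. "A Bias-Corrected Estimator for the Crosswise Model with Inattentive Respondents." *Political Analysis* 31. arXiv:2010.16129.

Blair, G., W. Chou, and K. Imai. 2019. "List Experiments with Measurement Error." *Political Analysis* 27: 455–480.

Chaudhuri, A., and T. C. Christofides. 2007. "Item Count Technique in Estimating the Proportion of People with a Sensitive Feature." *Journal of Statistical Planning and Inference* 137: 589–593.

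Eckles, D., N. Ignatiadis, S. Wager, and H. Wu. 2025. "Noise-Induced Randomization in Regression Discontinuity Designs." *Biometrika* 112.

Imai, K. 2011. "Multivariate Regression Analysis for the Item Count Technique." *Journal of the American Statistical Association* 106: 407–416.

Kiewiet de Jonge, C. P., and D. W. Nickerson. 2014. "Artificial Inflation or Deflation? Assessing the Item Count Technique in Comparative Surveys." *Political Behavior* 36: 659–682.

Kramon, E., and K. Weghorst. 2019. "(Mis)Measuring Sensitive Attitudes with the List Experiment." *Public Opinion Quarterly* 83(S1): 236–263.

Kuhn, P. M., and N. Vivyan. 2022. "The Misreporting Trade-Off Between List Experiments and Direct Questions in Practice." *Political Analysis* 30.

Lewbel, A. 2000. "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables." *Journal of Econometrics* 97: 145–177.

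Miller, J. D. 1984. *A New Survey Technique for Studying Deviant Behavior.* PhD thesis, George Washington University.

Petróczi, A., et al. 2011. "New Non-Randomised Model to Assess the Prevalence of Discriminating Behaviour: A Pilot Study on Mephedrone." *Substance Abuse Treatment, Prevention, and Policy* 6: 20.

Prékopa, A. 1990. "The Discrete Moment Problem and Linear Programming." *Discrete Applied Mathematics* 27: 235–254.

Riambau, G., and K. Ostwald. 2021. "Placebo Statements in List Experiments: Evidence from a Face-to-Face Survey in Singapore." *Political Science Research and Methods* 9: 172–179.

Schuchman, L. 1964. "Dither Signals and Their Effect on Quantization Noise." *IEEE Transactions on Communication Technology* 12: 162–165.

Tsuchiya, T., and Y. Hirai. 2010. "Elaborate Item Count Questioning: Why Do People Underreport in Item Count Responses?" *Survey Research Methods* 4: 139–149.

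Warner, S. L. 1965. "Randomized Response: A Survey Technique for Eliminating Evasive Answer Bias." *Journal of the American Statistical Association* 60: 63–69.

## Appendix: Proofs

Throughout, $C$ denotes a positive constant that depends only on $b$ and may change from line to line. We use the standard bound $\mathrm E|\xi-m/2|^k\le C_km^{k/2}$ for $\xi\sim B_m$.

### A Signed Miscounting Matrix

Both lower bounds use a matrix that resembles a miscounting rule but may have negative entries. Let $\bar K(t,\cdot)$ be uniform on $\{v\in\{0,\dots,N\}:|v-t|\le b\}$. For $0\le u\le L$, put

$$P_u(v)=\tfrac12\sum_t\{B_J(t-u-1)+B_J(t-u)\}\bar K(t,v).$$

**Lemma 3.** *Let $0\le j\le b$, and suppose that $j=0$ or $L\le\max(2b,\sqrt J)$. There is a real matrix $M$, indexed by $\{0,\dots,N\}$, whose rows sum to one, whose entries are at most $CJ^j$ in absolute value, and which vanishes when $|v-t|>j$. For every $0\le u\le L$, the function*

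$$e_u(v)=\sum_t\{B_J(t-u-1)-B_J(t-u)\}M(t,v)$$

*has the following properties, with the conventions $0/0=0$ and $0^0=1$:*

*(i) if $L<2j$, then $e_u\equiv0$;*

*(ii) $\sum_ve_u(v)^2/P_u(v)\le CJ^{-1}(L^2/J)^{2j}$.*

*Proof.* In this proof $r=2j$, $m=J+2j$, and $\xi\sim B_m$.

*Step 1: a positive normalizer.* For an integer $c$, let $\zeta=c+j-\xi$, and define

$$A(c)=\mathrm E(\zeta)_{2j},\qquad \tau_c^2=\mathrm E\zeta^2=m/4+(c-J/2)^2.$$

For integer $z$, the product $(z)_{2j}$ is nonnegative and vanishes only at $0,\dots,2j-1$. Since $\zeta$ takes $m+1>2j$ values, $A(c)>0$.

We also have $(z)_{2j}\ge z^{2j}/C-C$. Jensen's inequality therefore gives $A(c)\ge\tau_c^{2j}/C$ when $\tau_c$ is large. Only finitely many pairs $(J,c)$ remain, so this bound holds for all pairs after enlarging $C$.

For $j\ge1$, we have $A(c)-A(c-1)=2j\,\mathrm E(\zeta-1)_{2j-1}$, which is at most $C\tau_c^{2j-1}$ in absolute value. For $j=0$, $A$ is constant. Since $\tau_c^2\ge J/4$,

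$$\frac1{A(c)}\le CJ^{-j},\qquad\Big|\frac1{A(c)}-\frac1{A(c-1)}\Big|\le CJ^{-j-1/2}.\tag{5}$$

*Step 2: the matrix.* For $0\le c<N$, expand in the basis from (1):

$$\frac{(c+j-y)_{2j}}{A(c)}=\sum_{k=0}^{2j}a_c(c+j-k)\,p_k(y).\tag{6}$$

Set $a_c(w)=0$ for $|w-c|>j$. Taking expectations at $y=\xi$ gives $\sum_wa_c(w)=1$.

As $m\to\infty$, the basis $p_k(mx)$ converges to the basis $2^{2j}x^k(1-x)^{2j-k}$. Hence, uniformly in $m$, the coefficients of a polynomial in the basis $p_k$ are bounded by $C$ times its maximum modulus on $[0,m]$. If $j\ge1$, then $N\le CJ$, so (5) gives $|a_c(w)|\le CJ^j$. If $j=0$, then $a_c(c)=1$.

Define $g_c(t)=\sum_{w<t}a_c(w)$ for $0\le c<N$, with $g_{-1}=1$ and $g_N=0$. Let

$$M(t,v)=g_{v-1}(t)-g_v(t).$$

The rows sum to one and the entries are bounded by $CJ^j$. For $0\le c<N$, we have $g_c(t)=0$ when $t\le c-j$ and $g_c(t)=1$ when $t\ge c+j+1$. It follows that $M(t,v)=0$ when $|v-t|>j$.

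*Step 3: its effect on reports.* For $0\le c<N$, use summation by parts, and then (1) and (6) at $y=c+j-u$. This gives

$$\sum_{v>c}e_u(v)=\sum_wB_J(w-u)a_c(w)=\frac{(u)_{2j}\,B_m(c+j-u)}{A(c)}.\tag{7}$$

The two outer expressions also agree at $c=-1$, where both are zero. If $L<2j$, then $(u)_{2j}=0$ for every $u\le L$. This proves (i).

For (ii), write $y=v+j-u$ and $\lambda=(L^2/J)^j$. The nonzero entries of $\bar K$ are at least $1/(2b+1)$, so

$$C\,P_u(v)\ge\sum_{k=0}^{2j+1}B_J(y-k)\ge B_{m+1}(y).$$

We use the identities

$$B_m(y-1)=\frac{2y}{m+1}B_{m+1}(y),\qquad B_m(y)=\frac{2(m+1-y)}{m+1}B_{m+1}(y).$$

For $v<N$, subtract (7) at $c=v$ from (7) at $c=v-1$ and apply (5):

$$|e_u(v)|\le C\lambda\,B_{m+1}(y)\Big\{\frac{|m+1-2y|}{m+1}+J^{-1/2}\Big\}.$$

These terms contribute at most $C\lambda^2/J$ to the sum in (ii), by the formula for the binomial variance.

For $v=N$, (7) gives $|e_u(N)|\le C\lambda B_m(y-1)$, where $y-1\ge J+j$. This term contributes at most $C\lambda^2\Pr[\xi\ge J+j]$, which is at most $C\lambda^2/J$ by Chebyshev's inequality. ∎

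In all the populations constructed below, $Y_i=0$, and the innocuous attributes are independent fair coins that are independent of $(X_i,K_i)$. Consider a list containing the sensitive statement, and condition on its $L$ other non-hidden statements. If $u$ of them are true, then $T_i$ has mass function $B_J(t-u-S_i)$, whatever wording is chosen.

### Proof of Theorem 1(b)

Take $M$ from Lemma 3 with $j=b$, and let $K_\theta=(1-\theta)\bar K+\theta M$. For small $\theta\ge0$, this is a stochastic matrix satisfying Assumption 3.

Fix a questionnaire strategy and a complete transcript of one interview. Let $f_x(\theta)$ be the probability of this transcript for a subject with $X_i=x$ and $K_i=K_\theta$. Condition on all attributes other than those used as hidden items in the transcript. The conditional probability is a factor free of $(x,\theta)$ times one factor for each list.

- A list without the sensitive statement contributes $K_\theta(t,v)$, where $t$ does not depend on $x$.
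- A list with the sensitive statement contributes $\sum_tB_J(t-u-S)K_\theta(t,v)$, because its hidden items are used nowhere else.

Each factor is affine in $\theta$. At $\theta=1$, the second kind of factor is the same for $S=0$ and $S=1$, by Lemma 3(i). Thus $f_0$ and $f_1$ extend to polynomials of degree at most $R$, with $f_0(1)=f_1(1)$.

Choose distinct small values $\theta_0,\dots,\theta_R\ge0$. Lagrange interpolation gives coefficients $\alpha_l$ such that $\sum_l\alpha_lf(\theta_l)=f(1)$ for all polynomials $f$ of degree at most $R$. In particular, $\sum_l\alpha_l=1$. For small $\delta\ge0$, define a population by

$$\Pr[X_i=x,\ K_i=K_{\theta_l}]=\frac1{2(R+1)}+\delta(2x-1)\alpha_l .$$

Its prevalence is $\frac12+\delta$. The probability of the transcript depends on $\delta$ only through $\delta\{f_1(1)-f_0(1)\}$, which is zero.

These populations do not depend on the strategy. The conclusion therefore also holds when each subject's questionnaire is chosen using earlier interviews. ∎

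### Proof of Theorem 2

**Lower bound.** Take $j$ and $M$ as in Lemma 3. For $0\le\delta\le J^{-j}/C$, define a population with prevalence $\frac12+\delta$ in which

$$K_i=\frac{\bar K/2+\delta M}{1/2+\delta}\quad\text{if }X_i=1,\qquad K_i=\frac{\bar K/2-\delta M}{1/2-\delta}\quad\text{if }X_i=0.$$

Both matrices are stochastic and satisfy Assumption 3. The population average of $K_i$ is $\bar K$. Hence neither direct questions nor a list without the sensitive statement carries information about $\delta$.

On a list with the sensitive statement, we may reveal the $L$ other non-hidden statements to the researcher, since this only adds information. The report then has distribution $P_u+(2Z_i-1)\delta e_u$. Apply the chain rule for Kullback–Leibler divergence, and bound each term by the $\chi^2$ divergence. By Lemma 3, in any admissible one-list survey, the divergence of the data under $\delta$ from the data under $0$ is at most

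$$Cn\delta^2J^{-1}(L^2/J)^{2j}.$$

It is zero if $L<2j$. Whenever the divergence is at most $\frac12$, Pinsker's inequality bounds the total variation distance by $\frac12$. Every estimator then errs by at least $\delta/2$ with probability at least $\frac14$ in one of the two populations, so $\mathcal R\ge\delta/4$.

Let $k=\min(b,\lfloor L/2\rfloor)$. We obtain

$$\mathcal R\ge\min(J^{-j},\sigma_j)/C\qquad(0\le j\le k).\tag{8}$$

For $j=0$, or for $L\le\sqrt J$, this follows by choosing $\delta$ to be a small multiple of $\min(J^{-j},\sigma_j)$. In the latter case we use $1+J/L^2\le2J/L^2$. For $L>\sqrt J$, it follows from the case $j=0$, since $\sigma_j\le2^b\sigma_0$.

If $k<b$, we may also take $j=k+1$. Then $L<2j\le2b$, the divergence is zero, and

$$\mathcal R\ge J^{-(k+1)}/C.\tag{9}$$

If $\sigma_0>1$, (8) gives $\mathcal R\ge1/C$. Otherwise, let $j\le k$ be the largest index with $\sigma_j\le J^{-j}$. Then $\mathcal R\ge\sigma_j/C$. We also have $\mathcal R\ge\eta_j/C$. This follows from (8) at $j+1$ if $j<k$, from (9) if $j=k<b$, and trivially if $j=b$. Thus $\mathcal R\ge\rho/C$.

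**Upper bound.** A constant estimator gives $\mathcal R\le1$. Now fix $0\le j\le k$ and use design $(j,s)$, with $s=1$ if $j=0$ and otherwise

$$s=\min\big\{\lfloor L/(2j)\rfloor,\ \lceil\sqrt J/(2j)\rceil\big\}.$$

Then $2js\le L$ and $js\le\sqrt J/2+j\le m/2$, so the design is defined.

*Variance.* The nodes lie in $[0,m]$ and within $C\sqrt J$ of $m/2$. Stirling's formula gives $B_m(y_l)\ge1/(C\sqrt J)$. By (2), $|\omega_l|\le C(J/s^2)^j$. For $j\ge1$, we have $s\ge\min(L,\sqrt J)/C$. Therefore $D\le C\sqrt n\,\sigma_j$.

Since $\pi(c)=1$, we have $D\ge1$. Each summand of $\hat\mu$ thus lies in an interval of length $D$, and the standard deviation of $\hat\mu$ is at most $C\sigma_j$.

*Bias.* If $j=b$, there is no bias, by Proposition 1. Suppose $j<b$. For $J$ bounded by a constant, $D$ is bounded and the bias is at most $C\le C'\eta_j$. We may therefore assume that $J$ is large, so that $[c-b,c+b]\subset[0,N-1]$. The increments of $h_i$ are supported on this interval and sum to one. By (3), it suffices to prove

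$$|\pi(w)-1|\le CJ^{-(j+1)}\qquad(|w-c|\le b).\tag{10}$$

Let $\nu=2j+2$, and let $\Delta$ be the forward difference operator. We first show that

$$|\Delta^\nu\pi(w)|\le CJ^{-\nu/2}\qquad(|w-c|\le b+\nu).\tag{11}$$

Put $z=w-m/2-js$, which is a bounded integer. By (2),

$$\Delta^\nu\pi(w)=\sum_l\omega_lF(y_l),\qquad F(y)=\frac{(\Delta^\nu B_J)(y+z)}{B_m(y)}.$$

Applying (1) with $r=\nu$ gives

$$(\Delta^\nu B_J)(x)=2^\nu B_{J+\nu}(x+\nu)\,\kappa_\nu(x+\nu).$$

Here $\kappa_a(y)$ is the expected product of $a$ signs drawn without replacement from $J+\nu$ signs, of which $y$ are negative. Multiplying such a product by the sum of all the signs yields the Krawtchouk recurrence

$$(J+\nu-a)\,\kappa_{a+1}(y)=(J+\nu-2y)\,\kappa_a(y)-a\,\kappa_{a-1}(y),\qquad\kappa_0=1.$$

By induction, $\kappa_a$ is a polynomial with $|\kappa_a(y)|\le CJ^{-a/2}$ on the complex disc $|y-m/2|\le3\sqrt J$, for $a\le\nu$.

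After cancelling factorials, $B_{J+\nu}(y+z+\nu)/B_m(y)$ is a constant times a ratio of two products with the same bounded number of factors. Each factor has the form $J+O(1)$, $y+O(1)$, or $J-y+O(1)$, and so has modulus of order $J$ on that disc. Thus $F$ extends analytically to $|y-m/2|\le2\sqrt J$, where $|F|\le CJ^{-\nu/2}$.

The nodes lie within $\sqrt J$ of $m/2$. Cauchy's estimates therefore bound the divided differences:

$$|F[y_0,\dots,y_l]|\le CJ^{-(\nu+l)/2}.$$

The sum $\sum_l\omega_lF(y_l)$ is the expectation of the interpolating polynomial of $F$. In Newton's form,

$$\sum_l\omega_lF(y_l)=\sum_{l=0}^{2j}F[y_0,\dots,y_l]\ \mathrm E\prod_{a<l}(\xi-y_a).$$

The $l$th expectation is at most $CJ^{l/2}$ in absolute value. This proves (11).

If $J$ is odd, Lemma 2 shows that $\pi-1$ vanishes at the $\nu$ consecutive points $c-j,\dots,c+j+1$. If $J$ is even, it vanishes at $c-j,\dots,c+j$ and is symmetric about $c$. In that case

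$$2\{\pi(c+j+1)-1\}=\Delta^\nu\pi(c-j-1).$$

In both cases, $|\pi-1|\le CJ^{-\nu/2}$ at $\nu$ consecutive points. Equation (11) extends this bound outward one point at a time, and a bounded number of steps gives (10).

The root mean squared error is thus at most $C(\eta_j+\sigma_j)$. Minimizing over $j$ completes the proof. ∎

### Proof of Theorem 3

Let $\psi(t)=\pi(t-1)-\pi(t)$, so that $\beta_i=\sum_t\psi(t)h_i(t)$. In design $(b,1)$, $\psi$ is a linear combination of the functions $B_J(t-k)$ with $0\le k\le2b+1$. By (1),

$$\psi(t)=B_{J+2b+1}(t)\,\Psi(t)$$

for a polynomial $\Psi$ of degree at most $2b+1$. This polynomial is nonzero because $\pi(-1)=0$ and $\pi(c)=1$.

By Lemma 2, $\Psi$ vanishes at the $r$ points $c-b+1,\dots,c-b+r$. If $J$ is odd, these are $2b+1$ roots. If $J$ is even, they are $2b$ roots. In that case the symmetry of $\pi$ makes $\Psi$ antisymmetric about $c+\frac12$ at $J+2b+2$ integer points, and hence identically. This supplies the further root $c+\frac12$.

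In either case $\Psi$ has no other roots. So $\pi$ rises monotonically from zero to its plateau at one, and then falls monotonically to zero. Equivalently, $\psi\le0$ on $t\le c$ with sum $-1$, and $\psi\ge0$ on $t>c$ with sum $1$. For any stochastic matrix $K_i$, it follows that

$$1-\beta_i=\sum_{t\le c}|\psi(t)|\,h_i(t)+\sum_{t>c}|\psi(t)|\,\{1-h_i(t)\}\ \ge\ 0 .$$

By (3) and Monotonicity,

$$\mathrm E\hat\mu-\mu=-\mathrm E\big[(1-Y_i)(X_i-\tfrac12)(1-\beta_i)\big].$$

Its absolute value is at most $\frac12\mathrm E[(1-Y_i)(1-\beta_i)]$. In the placebo survey, (3) holds with $X_i$ replaced by one, so $\mathrm E_i(1-G_i)=(1-\beta_i)/2$. This gives the formula for $\mathrm E\hat\gamma$. Under Assumption 3, Lemmas 1 and 2 give $\beta_i=1$, so $\mathrm E\hat\gamma=0$.

Finally, the summands of $\hat\mu$ and $\hat\gamma$ are independent, and each lies in an interval of length $D$. Both $\hat\mu-\mu-\hat\gamma$ and $\mu-\hat\mu-\hat\gamma$ have nonpositive means. By Hoeffding's inequality, each exceeds $x>0$ with probability at most

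$$\exp\Big\{-\frac{2x^2}{D^2(n_0^{-1}+n_1^{-1})}\Big\}.$$

Setting this equal to $\alpha/2$ gives the stated interval. ∎
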